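# Lifted Inference versus Circuits with Few Negations: A Tight Trade-off for a Safe Query

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability of a query on a tuple-independent database can be computed from the query expression (*lifted inference*), or by compiling the lineage into a circuit that supports model counting (*grounded inference*). Beame, Li, Roy and Suciu separated the two approaches for circuits that branch by testing variables. Their separation disappears for deterministic decomposable circuits (d-Ds), which handle each of their tractable queries with a constant number of NOT gates.

We give a fixed union of conjunctive queries, of arity three, for which a separation survives almost linearly many NOT gates. Lifted inference evaluates it on $N$ tuples with $O(N)$ arithmetic operations. The worst-case size of a d-D for its lineage with at most $k$ NOT gates is $2^{\Theta(N/(k+1))}$, up to a factor $O(N)$, where negated variables are not counted as NOT gates. Thus $\Theta(N/\log N)$ NOT gates are necessary and sufficient for polynomial size. The proof shows that small decomposable arithmetic circuits for these lineages must cancel exponentially large quantities. The separation for d-Ds with unrestricted negation remains open.

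## 1 Introduction

Weighted model counting asks for the probability that a Boolean formula is true when its variables are independent. Query evaluation on a tuple-independent database is a special case. The variables are the tuples, and the formula, called the *lineage*, describes the sets of tuples that satisfy the query.

Dalvi and Suciu [9] proved that every union of conjunctive queries (UCQ) is either #P-hard or *safe*. Safe queries are evaluated in polynomial time by lifted inference, which applies independence rules and inclusion/exclusion to the query expression. Grounded inference instead compiles the lineage into a circuit. The *intensional–extensional conjecture* (see [14]) says that some safe UCQ has no polynomial-size circuits. Its strength depends on the circuit class.

Beame, Li, Roy and Suciu [3] proved the conjecture for decision-DNNFs and their extension, DLDDs. They obtained a bound of $2^{\Omega(\sqrt n)}$ over a domain of size $n$, for Boolean combinations of a chain of elementary queries that depend on every member of the chain. Exponential bounds for safe queries followed for SDDs [4] and structured d-DNNFs [8].

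Negation changes the picture. Monet [14] showed that every safe UCQ in the class of [3] has polynomial-size d-Ds. His circuits place a fixed template above a few OBDDs, so their number of NOT gates depends only on the query. A combinatorial conjecture that would have extended this construction to all safe UCQs was refuted by Wilhelm [17], but the refutation gives no circuit lower bound.

Three recent results concern general d-DNNFs and d-Ds.

- Mengel and Vinall-Smeeth [13] prove exponential d-DNNF bounds for non-hierarchical self-join-free conjunctive queries. These queries are unsafe.
- Arenas, Broadrick, Liew and Van den Broeck [1] show that a single NOT gate can save an exponential factor. Their lower bound holds for DNNFs, so it cannot apply to a UCQ lineage, which is a small DNF.
- Van Bremen and Pote [16] derive a superpolynomial d-D bound for a DNF from a lower bound for the permanent. That route needs a function whose probability has no small arithmetic circuit.

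We know of no earlier superpolynomial lower bound for a safe UCQ against general d-Ds with even one NOT gate.

**Our Contributions.** We define a safe UCQ $Q$ and determine how much each NOT gate helps in compiling it. On databases with $N$ tuples, d-Ds with $k$ NOT gates need size $2^{\Omega(N/(k+1))}$ in the worst case, and size $O(N2^{N/(k+1)})$ always suffices (Theorem 3.5). On the complete database over a domain of size $n$, the size is $2^{\Omega(n)}$ even with $\alpha n$ NOT gates, for a constant $\alpha>0$. All circuits considered in [3] fall under $k=0$. The query $Q$ is built from the queries of [3] but lies outside their class, as it must by Monet's theorem.

The source of these bounds is a theorem on decomposable arithmetic circuits with arbitrary real constants. On suitable databases, a small circuit for the lineage must form positive and negative contributions that are exponentially larger than its output (Theorem 3.1). This also gives lower bounds with no limit on the total number of NOT gates, provided each proof tree contains few of them (Theorem 3.2(c)). It further applies to inclusion/exclusion over arbitrary d-DNNFs (Corollary 3.3).

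We use several known ideas. Grouping proof trees into products is due to Bova, Capelli, Mengel and Slivovsky [7]. Sharpening the balance of the resulting partitions, and then choosing one matching that crosses all of them, appears in [13]. Our distribution on pairs of variables is the one used for set disjointness in [2], and signed weights on intersection sizes appear in Klauck's direct product theorem [11]. We tensorize a two-variable inequality in the manner of hypercontractivity [6]. The upper bound uses the matching idea of Monet and Olteanu [15].

**Roadmap.** Section 2 defines the circuit classes, and Section 3 states the results. Sections 4 and 5 prove the cancellation bound. Section 6 gives the matching upper bound, and Section 7 relates negation to cancellation. Section 8 lists open problems.

## 2 Background

A circuit is a rooted DAG whose leaves are literals or constants. Its *size* is its number of gates, including leaves. NOT gates have one input and all other internal gates have two. We write $\mathrm{var}(v)$ for the set of variables in the subcircuit rooted at $v$. A binary gate is *decomposable* if its inputs have disjoint sets of variables.

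**d-Ds and d-DNNFs.** A *d-D* is a Boolean circuit in which every AND gate is decomposable and every OR gate is *deterministic*, meaning that no assignment satisfies both of its inputs. Negative literals are leaves and do not count as NOT gates. A *d-DNNF* [10] is a d-D without NOT gates. Every decision-DNNF or DLDD becomes a d-DNNF of linear size if we keep two gates per node, one for its function and one for the complement.

The *negation degree* is $0$ at a leaf. It is the maximum over the inputs at an OR gate, the sum over the inputs at an AND gate, and one more than that of the input at a NOT gate. The negation degree of a d-D is that of its root.

**Signed circuits.** A *signed circuit* has $+$ gates, decomposable $\times$ gates, and arbitrary real constants. It computes a real function of Boolean variables. By decomposability, its expectation under independent variables takes one bottom-up pass.

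Let $C^+$ be the circuit $C$ with every constant replaced by its absolute value. The *cancellation* of $C$ is
$$\kappa(C)=\max_x C^+(x),$$
where $x$ ranges over Boolean assignments.

The circuit is *smooth* if the two inputs of each $+$ gate have the same variables. Multiplying by $X+\bar X$ for each missing variable $X$ makes a circuit smooth. This increases the size at most quadratically and changes neither the function nor $\kappa$.

**Proof trees.** A *proof tree* is obtained by unfolding $C$ from the root, keeping one input wire of each $+$ gate and both input wires of each $\times$ gate. Its value is the product of its leaves. The values of all proof trees sum to $C$, and their absolute values sum to $C^+$.

**Proposition 2.1.** *Let $u$ and $v$ occur in a proof tree, with $\mathrm{var}(v)\neq\emptyset$. Then $v$ occurs only once. It lies in the subtree at $u$ if and only if it belongs to the subcircuit rooted at $u$.*

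*Proof.* If neither of two tree nodes is above the other, they are separated at a $\times$ gate and share no variable. Both claims follow from this and acyclicity. ∎

**Conversion of a d-D into a signed circuit.** Replace OR by $+$, AND by $\times$, and $\neg g$ by $1+(-1)\times g$. Section 7 proves that determinism limits the resulting cancellation.

**Theorem 2.2.** *A d-D of size $s$, with $k$ NOT gates and negation degree $d$, has an equivalent signed circuit $C$ of size at most $4s$ with*
$$\kappa(C)\le\min\{3^k,\ (2k+1)^d\}.$$

## 3 Main Results

We start from seven elementary queries of [3, 9], with an extra argument $w$:
$$
\begin{aligned}
h_0(w)&=\exists x\exists y\; R(w,x)\wedge S_1(w,x,y),\\
h_\ell(w)&=\exists x\exists y\; S_\ell(w,x,y)\wedge S_{\ell+1}(w,x,y)\qquad(1\le \ell\le5),\\
h_6(w)&=\exists x\exists y\; S_6(w,x,y)\wedge T(w,y).
\end{aligned}
$$
Let $f(X_0,\dots,X_6)$ be the monotone threshold function that is true when
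$$2(X_0+X_1+X_2)+X_3+X_4+X_5+X_6\ge3 .$$
Put $q(w)=f(h_0(w),\dots,h_6(w))$, and let $q_1,\dots,q_{53}$ be copies of $q$ over disjoint relation symbols. Our query is the UCQ
$$Q=\exists w\;\big(q_1(w)\wedge\dots\wedge q_{53}(w)\big).$$

The tuples with first argument $w$ form a *block*. Those among them that belong to the copy $q_r$ form a *cell*. Within a cell, $H_\ell$ denotes the lineage of $h_\ell$, and $F=f(H_0,\dots,H_6)$. The lineage of $Q$ is
$$\Phi=\bigvee_w G_w,\qquad G_w=\bigwedge_{r=1}^{53}F_{w,r}.$$

By an *$n$-expander* we mean a bipartite multigraph $\Gamma$ on two copies of $[n]=\{1,\dots,n\}$, regular of some degree $\Delta\geq1$, whose biadjacency matrix has second singular value at most $\Delta/20$. The complete bipartite graph $K_{n,n}$ is one. Marcus, Spielman and Srivastava [12] show that $\Delta$-regular bipartite multigraphs with second singular value at most $2\sqrt{\Delta-1}$ exist for all $n$ and all $\Delta\ge3$. So there are also $n$-expanders of degree $1600$.

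The database $D(\Gamma,t)$ has blocks $w\in[t]$. Each cell contains $R(w,i)$ and $T(w,j)$ for all $i,j\in[n]$, and $S_1(w,i,j),\dots,S_6(w,i,j)$ for every edge $(i,j)$ of $\Gamma$. For degree $1600$ it has $O(nt)$ tuples. The complete database over the domain $[n]$ is $D(K_{n,n},n)$.

### Lower bounds on cancellation

**Theorem 3.1.** *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $t\ge1$, and let $\Gamma$ be an $n$-expander. Every signed circuit $C$ of size at most $2^{cn}$ for the lineage of $Q$ on $D(\Gamma,t)$ satisfies*
$$\kappa(C)+1\ge2^{ct}.$$

No relation between $n$ and $t$ is assumed. This is what allows a tight trade-off.

### Lower bounds for d-Ds

**Theorem 3.2.** *There is a constant $\alpha>0$ such that the following hold for the lineage of $Q$.*

*(a) For all $k\ge0$ and $N\ge(k+1)/\alpha$, there is a database with at most $N$ tuples on which every d-D with at most $k$ NOT gates has size at least $2^{\alpha N/(k+1)}$.*

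*(b) On the complete database over a domain of size $n\ge1/\alpha$, every d-D with at most $\alpha n$ NOT gates has size at least $2^{\alpha n}$.*

*(c) For all $d\ge0$ and $N\ge(d+1)/\alpha$, there is a database with at most $N$ tuples on which every d-D of negation degree at most $d$ has size at least $2^{\alpha\sqrt{N/(d+1)}}$.*

*Proof.* Consider a d-D of size at most $2^{cn}/4$ on $D(\Gamma,t)$, and the signed circuit given by Theorem 2.2. In each case we choose $t$ so that $\kappa+1<2^{ct}$, contradicting Theorem 3.1. A small enough $\alpha$ guarantees $n\geq\max\{n_0,2/c\}$.

For (a), take $t=\lceil2(k+1)/c\rceil$, so that $3^k+1<2^{ct}$. Use degree $1600$ and $n=\Theta(N/(k+1))$.

For (b), we have $t=n$, and $3^{\alpha n}+1<2^{cn}$ for small $\alpha$.

For (c), take $t=2(d+1)n$, with degree $1600$ and $n=\Theta(\sqrt{N/(d+1)})$. The number of NOT gates is at most the size, so $\kappa+1\le 2^{cnd}+1<2^{ct}$. ∎

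One could also try to imitate lifted inference by running a model counter on many formulas and combining the answers with signs. The formulas may be arbitrary and may depend on the database.

**Corollary 3.3.** *For every large $N$, there is a database with at most $N$ tuples on which any identity $\Phi=\sum_i\pm\mathcal D_i$, with d-DNNFs $\mathcal D_i$, has total size $2^{\Omega(\sqrt N)}$.*

*Proof.* The sum is a signed circuit whose cancellation is at most the number of summands. Apply Theorem 3.1 with degree $1600$ and $t=2n$. ∎

### Propositional versus lifted model counting

For $B\subseteq\{0,\dots,6\}$, let $E_B=\bigwedge_{\ell\notin B}\neg H_\ell$. The false points of $f$ are the empty set, the seven singletons, and the six pairs within $\{3,4,5,6\}$. Checking these points gives
$$1-F=\sum_{a\le2}E_{\{a\}}-2\sum_{a\ge3}E_{\{a\}}+\sum_{3\le a<b}E_{\{a,b\}} .$$
The hard term $E_\emptyset$ is absent because $3-8+6=1$.

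Each remaining term omits some $h_\ell$. It therefore separates into a part that is independent across values of $x$ and a part that is independent across values of $y$. Its probability takes linearly many operations (see also Lemma 6.1). Finally,
$$\Pr[Q]=1-\prod_w\Big(1-\prod_r\Pr[F_{w,r}]\Big).$$

On the propositional side, Section 6 shows that Theorem 3.2(a) is tight.

**Theorem 3.4.** *For every $k\ge0$ and every database with $N\geq1$ tuples, the lineage of $Q$ has a d-D with at most $k$ NOT gates and size $O(N2^{N/(k+1)})$.*

Together these facts give the separation.

**Theorem 3.5 (Main Result).** *Lifted inference evaluates the UCQ $Q$ with $O(N)$ arithmetic operations on databases with $N$ tuples. Over databases with at most $N$ tuples, the worst-case size of the smallest d-D for its lineage with at most $k$ NOT gates lies between*
$$2^{\Omega(N/(k+1))}\qquad\text{and}\qquad O\big(N\,2^{N/(k+1)}\big),$$
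*with constants independent of $k$. In particular, $\Theta(N/\log N)$ NOT gates are necessary and sufficient for polynomial size in the worst case.*

## 4 From Small Circuits to Sums of Products

Fix $D(\Gamma,t)$ with $n$ large. Within a cell we omit $w$, and we call the $2n$ variables $R(i),T(j)$ its *terminals*. Each edge $(i,j)$ gives a path of variables
$$R(i),\ S_1(i,j),\ \dots,\ S_6(i,j),\ T(j).$$
Its seven consecutive pairs are *links*, with *labels* $0,\dots,6$. Thus $H_\ell$ is true exactly when both variables of some link of label $\ell$ are $1$.

Let $\Pi$ be a partition of the variables.

- A function *factors over* $\Pi$ if it is a product of real functions, one on each part.
- $\Pi$ *splits* a link if the two variables of the link lie in different parts.
- $\Pi$ is *fine* for a cell if each part contains at most $n/20$ terminals of that cell.

For a set $M$ of gates, let $\Pi(M)$ put two variables in the same part when they belong to the same sets $\mathrm{var}(v)$, $v\in M$.

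**Lemma 4.1.** *Let $C$ be a smooth signed circuit of size $s$ that mentions all variables. Then $C=\sum_Mg_M$, where $M$ ranges over at most $(s+1)^{8480t}$ sets of gates, and:*

1. *$g_M$ factors over $\Pi(M)$;*
2. *$\sum_M|g_M|\le C^+$ pointwise;*
3. *for each cell, $M$ has a subset $M'$ of at most $160$ gates such that $\Pi(M')$ is fine for that cell.*

*Proof.* First consider one cell. Let $\tau(v)$ count its terminals in $\mathrm{var}(v)$, and call $\lfloor40\tau(v)/n\rfloor$ the *level* of $v$. Leaves have level $0$ and the root has level $80$. A $+$ gate has the same level as its inputs. The level of a $\times$ gate is at least the sum of the levels of its inputs. Call a $\times$ gate *critical* for the cell if its level exceeds that of each input.

A proof tree rooted at level $0$ has no critical gate. By induction, one rooted at level $\lambda\ge1$ has at most $2\lambda-1$. Indeed, two inputs of positive levels $\lambda_1,\lambda_2$ give at most $(2\lambda_1-1)+(2\lambda_2-1)+1\leq 2\lambda-1$. If at most one input has positive level, the root is counted only when the level rises. So the set $M'$ of critical gates in a full proof tree has fewer than $160$ elements.

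For a node $u$ of this tree, call a terminal in $\mathrm{var}(u)$ *uncovered at $u$* if it lies below no critical gate of the subtree at $u$, including $u$ itself. Fewer than $n/40$ terminals are uncovered at $u$. This is clear at level $0$. At a positive level, follow inputs of the same level until reaching a critical gate $v$; then $\tau(u)-\tau(v)<n/40$.

The terminals in a part of $\Pi(M')$ are either all uncovered at the root, or each uncovered at one of the two inputs of a single critical gate. Hence $\Pi(M')$ is fine.

Now assign to each proof tree the set $M$ of its gates that are critical for at least one cell. Then $|M|\le160\cdot53t=8480t$. Let $g_M$ be the sum of the values of the trees assigned $M$. The count of sets and properties 2 and 3 follow.

For property 1, take $v\in M$. A proof tree containing $v$ consists of a subtree at $v$ and a surrounding context. By Proposition 2.1, it is assigned $M$ exactly when two separate conditions hold: the subtree contributes the members of $M$ in the subcircuit at $v$, and the context contributes the others. So $g_M$ is a function of $\mathrm{var}(v)$ times a function of the remaining variables.

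These factorizations combine. If a nonzero function factors over a partition, each factor is a scalar multiple of a restriction of the function. Each factor therefore inherits any other factorization of the function. Induction on the members of $M$ gives property 1. ∎

Next we select links that work for all these partitions at once. Put
$$m=3\lfloor n/6000\rfloor .$$
A *group* is a set of $7m$ links of one cell, with $m$ links of each label.

**Lemma 4.2.** *Given fewer than $\frac12e^{m/200}$ partitions that are fine for a cell, there are two groups in that cell, with their $14m$ links on pairwise vertex-disjoint edges, such that each partition splits at least $2m/3$ links of each group.*

*Proof.* Fix a fine partition. Let $A_i,B_i$ be the left and right vertices whose terminals lie in its $i$-th part. By the expander mixing lemma, the number of edges with both terminals in one part is at most
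$$\sum_i\Big(\frac{\Delta|A_i||B_i|}{n}+\frac{\Delta}{20}\sqrt{|A_i||B_i|}\Big)\le\frac{\Delta n}{20}+\frac{\Delta n}{20}.$$
Every other edge has a split link. So if $\rho_\ell$ is the fraction of edges whose link of label $\ell$ is split, then $\sum_\ell\rho_\ell\ge0.9$.

Choose the $14m$ links in sequence. For each, take a uniformly random edge that is vertex-disjoint from the earlier ones, and use its link of the required label. At most a fraction $28m/n$ of the edges is ever excluded. Given the past, a link of label $\ell$ is thus split with probability at least $\rho_\ell-28m/n$.

Over one group these conditional probabilities sum to at least $0.9m-196m^2/n\ge0.8m$. By the Azuma–Hoeffding inequality, fewer than $2m/3$ of its links are split with probability at most
$$\exp\big(-2(2m/15)^2/(7m)\big)\le e^{-m/200}.$$
Take a union bound over both groups and all the partitions. ∎

## 5 An Exponential Lower Bound on Cancellation

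In this section we prove Theorem 3.1. Suppose that two groups, on pairwise vertex-disjoint edges, have been chosen in every cell. Set all variables outside the chosen links to $0$. The chosen links share no variables and are the only links that survive. Each $H_\ell$ is now the OR of the chosen links of label $\ell$.

We construct a linear functional that is exponentially large on $1-\Phi$. We then show that on products it is dominated by a nonnegative measure of much smaller mass. We identify a signed measure $\sigma$ with the functional $\sigma(g)=\sum_x\sigma(x)g(x)$.

On one link, let $\delta_{ab}$ be the point masses, and put
$$\nu=\tfrac12\delta_{00}+\tfrac14\delta_{10}+\tfrac14\delta_{01}.$$
On a group, let $\omega_*$ draw every link independently from $\nu$. Let $\omega_\ell$ do the same, except that one uniformly chosen link of label $\ell$ is set to $11$.

We describe combinations of these distributions by polynomials. Each group has its own indeterminates $z_0,\dots,z_6$, and our monomials contain at most one indeterminate per group. A monomial stands for the product distribution that uses $\omega_\ell$ on a group contributing $z_\ell$, and $\omega_*$ on a group contributing nothing. By linearity, a polynomial $\theta$ defines a functional $\theta(\omega)$.

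A *shift* $\beta$ assigns nonnegative numbers to the indeterminates, with sum $2/3$ in each group. Write $\theta^\beta(z)=\theta(\beta+z)$.

For a cell whose two groups have indeterminates $z$ and $z'$, define
$$\psi=4-6\sum_{a\le2}(z_a+z'_a)+9\sum_{\min(a,b)\le2}z_az'_b .$$

**Lemma 5.1.** *For every shift, $\psi^\beta$ has nonnegative coefficients. Moreover, $\psi(\omega)(1)=265$ and $\psi(\omega)(F)=270$.*

*Proof.* For $a\le2$, the coefficients of $z_a$ and $z'_a$ in $\psi^\beta$ are $-6+9\cdot\frac23=0$. Put $u=\beta_0+\beta_1+\beta_2$, and define $u'$ likewise for the second group. The constant term is
$$4-6(u+u')+9\big(\tfrac23u+\tfrac23u'-uu'\big)=4-9uu'\ge0 .$$
No other coefficient receives a negative contribution.

There are $49-16=33$ quadratic monomials in $\psi$, so its coefficients sum to $4-36+297=265$. The function $F$ equals $1$ under the $30$ quadratic monomials with $a\neq b$, and $0$ under all other monomials. ∎

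Thus $\psi$ gives $F$ a "probability" of $54/53$. Taking $53$ copies raises this above $2$, which is what the next lemma needs.

**Lemma 5.2.** *There are an absolute constant $\gamma>1$ and polynomials $\phi,\chi$ on the $106$ groups of a block such that:*

1. *the coefficients of $\chi$ are nonnegative and sum to $1$;*
2. *for every shift, each coefficient of $\phi^\beta$ is at most the corresponding coefficient of $\chi^\beta$ in absolute value;*
3. *$\phi(\omega)(1-G_w)=-\gamma$.*

*Proof.* Let $\Psi$ be the product of the polynomials $\psi$ of the $53$ cells. Write $\Psi=\Psi_+-\Psi_-$ according to the signs of its coefficients. Put $a=265^{53}$ and $b=270^{53}>2a$. Let $r$ be the sum of the coefficients of $\Psi_-$, so that those of $\Psi_+$ sum to $a+r$. Define
$$\chi=\frac{\Psi_+}{a+r},\qquad\phi=\frac{\Psi_+-2\Psi_-}{a+r},\qquad\gamma=\frac{b-a+r}{a+r}>1 .$$

Property 1 is immediate. For property 2, note that $\chi+\phi=2\Psi/(a+r)$ and $\chi-\phi=2\Psi_-/(a+r)$. Both have nonnegative coefficients after a shift, the first by Lemma 5.1.

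Every monomial of $\Psi_-$ uses a linear monomial of $\psi$ in some cell, so $G_w=0$ under it. Hence $\phi(\omega)(G_w)=\Psi(\omega)(G_w)/(a+r)=b/(a+r)$. Also $\phi(\omega)(1)=(a-r)/(a+r)$. Subtracting gives property 3. ∎

Let $\Lambda$ be the tensor product of the functionals $\phi(\omega)$ over the $t$ blocks. Since $1-\Phi=\prod_w(1-G_w)$,
$$|\Lambda(1-\Phi)|=\gamma^t. \tag{1}$$

To bound $\Lambda$ on products, fix a partition $\Pi$ and an exponent $p\in(1,2]$.

**Definition 5.3.** A functional is *elementary* if it is a tensor product of functionals on single variables. A *presentation* of a functional is a formal sum $\mathbf P=\sum_jc_jL_j$ equal to it, with all $c_j\ge0$ and all $L_j$ elementary. Its *weight* is $\sum_jc_j$. We put
$$\mathbf P[g]=\sum_jc_j|L_j(g)|^p .$$
For presentations on the same variables, $\mathbf P\preceq\mathbf P'$ means that $\mathbf P[g]\le\mathbf P'[g]$ for every real function $g$ of those variables that factors over $\Pi$.

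A nonnegative measure $\sigma$ is presented by its point masses unless stated otherwise, so $\sigma[g]=\sigma(|g|^p)$. Nonnegative combinations and tensor products of presentations are formed term by term.

Both operations preserve $\preceq$. For tensor products, observe that applying an elementary functional to some variables of $g$ leaves a function that still factors over $\Pi$. If $\mathbf P_2=\sum_jc_jL_j$, then
$$(\mathbf P_1\otimes\mathbf P_2)[g]=\sum_jc_j\,\mathbf P_1[L_jg]. \tag{2}$$
We can therefore replace one tensor factor at a time.

For a function $g$ on one link, with values $g_{ab}$, define the elementary functionals
$$\pi_1g=\frac{g_{00}+g_{10}}2,\qquad\pi_2g=\frac{g_{00}+g_{01}}2,$$
$$\partial_1g=g_{10}-g_{00},\qquad\partial_2g=g_{01}-g_{00},\qquad\partial_{12}g=g_{11}-g_{10}-g_{01}+g_{00},$$
and the presentations
$$\mathbf A=\tfrac12\pi_1+\tfrac12\pi_2,\qquad\mathbf B=\tfrac34\partial_1+\tfrac34\partial_2+\partial_{12}.$$
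Then $\mathbf A$ presents $\nu$, and $\mathbf A+\mathbf B$ presents $\delta_{11}$. Convexity gives $\mathbf A\preceq\nu$ on every link. On a split link we have the following inequality, proved in Section 5.1.

**Lemma 5.4.** *For each $\varepsilon\in(0,1)$ there is $K=K(\varepsilon)>0$ such that, for all $p\in(1,2]$ and all real functions $g(x,y)=g'(x)g''(y)$ of two bits,*
$$(\mathbf A+\mathbf B)[g]\le(1+\varepsilon)|g_{11}|^p+\frac K{p-1}\big(\nu[g]-\mathbf A[g]\big).$$

From now on fix $\varepsilon\in(0,1)$ with $(1+2\varepsilon)^{106}\le\gamma^{1/4}$, and put
$$p=1+\frac K{\varepsilon m}.$$
For large $n$ we have $p\le2$.

**Lemma 5.5.** *Suppose that $\Pi$ splits at least $2m/3$ links of a group. Then there are numbers $\beta_0,\dots,\beta_6\ge0$ with sum $2/3$, and presentations $\mathbf Z_*,\mathbf Z_0,\dots,\mathbf Z_6$, such that:*

1. *$\mathbf Z_*$ presents $\omega_*$, has weight $1$, and satisfies $\mathbf Z_*\preceq\omega_*$;*
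2. *$\beta_\ell\mathbf Z_*+\mathbf Z_\ell$ presents $\omega_\ell$, has weight at most $4$, and satisfies*
$$\beta_\ell\mathbf Z_*+\mathbf Z_\ell\preceq(1+\varepsilon)\omega_\ell+\varepsilon\omega_* .$$

*Proof.* Number the links $1,\dots,7m$, and let $W_\ell$ be the set of those with label $\ell$. Choose a set $U$ of exactly $2m/3$ split links, and put $\beta_\ell=|U\cap W_\ell|/m$. Subscripts indicate the links on which a presentation acts. Define $\mathbf Z_*=\mathbf A^{\otimes7m}$ and
$$\mathbf Z_\ell=\frac1m\sum_{u\in W_\ell\cap U}\mathbf B_u\otimes\mathbf A_{\ne u}+\frac1m\sum_{u\in W_\ell\setminus U}(\delta_{11})_u\otimes\mathbf A_{\ne u}.$$
Property 1 is clear. Adding $\beta_\ell\mathbf Z_*$ to $\mathbf Z_\ell$ replaces each $\mathbf B_u$ by $(\mathbf A+\mathbf B)_u$. The result presents $\omega_\ell$ and has weight at most $7/2$.

Let $g$ factor over $\Pi$, and put $V_u=(\nu_{\le u}\otimes\mathbf A_{>u})[g]$. Then
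$$0\le V_0\le V_1\le\dots\le V_{7m}=\omega_*[g].$$
For $u\in U$, first replace $\mathbf A$ by $\nu$ on the links before $u$. Next apply Lemma 5.4 on link $u$, using (2). Finally, in the term containing $\delta_{11}$, replace $\mathbf A$ by $\nu$ on the links after $u$. Since $K/(p-1)=\varepsilon m$, this gives
$$\big((\mathbf A+\mathbf B)_u\otimes\mathbf A_{\ne u}\big)[g]\le(1+\varepsilon)\big((\delta_{11})_u\otimes\nu_{\ne u}\big)[g]+\varepsilon m\,(V_u-V_{u-1}).$$
For $u\notin U$, simply replace every $\mathbf A$ by $\nu$.

Now average over $u\in W_\ell$. The differences $V_u-V_{u-1}$ are nonnegative and have total at most $\omega_*[g]$, which proves property 2. ∎

**Lemma 5.6.** *There is a nonnegative measure $\mu$, of mass at most $\gamma^{t/4}$ and independent of $\Pi$, with the following property. If $\Pi$ splits at least $2m/3$ links of every group and $g$ factors over $\Pi$, then*
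$$|\Lambda(g)|^p\le4^{106t(p-1)}\,\mu(|g|^p).$$

*Proof.* Let $\hat\phi$ and $\hat\chi$ be the products of $\phi$ and of $\chi$ over all blocks. Define $\mu$ like $\hat\chi(\omega)$, but with $(1+\varepsilon)\omega_\ell+\varepsilon\omega_*$ in place of each $\omega_\ell$. Its mass is at most $(1+2\varepsilon)^{106t}\le\gamma^{t/4}$.

Apply Lemma 5.5 to every group, obtaining a shift $\beta$. For a polynomial $\theta$, define $\theta(\mathbf Z)$ like $\theta(\omega)$, using $\mathbf Z_*$ and $\mathbf Z_\ell$. As functionals, $\omega_*=\mathbf Z_*$ and $\omega_\ell=\beta_\ell\mathbf Z_*+\mathbf Z_\ell$. Hence
$$\Lambda=\hat\phi^\beta(\mathbf Z).$$

The presentation $\hat\chi^\beta(\mathbf Z)=\sum_jc_jL_j$ arises from $\hat\chi(\omega)$ by the same substitution. By Lemma 5.5, it has weight at most $4^{106t}$ and satisfies $\hat\chi^\beta(\mathbf Z)\preceq\mu$.

Different blocks have disjoint indeterminates, so Lemma 5.2(2) also holds for $\hat\phi$ and $\hat\chi$. Therefore $|\Lambda(g)|\le\sum_jc_j|L_j(g)|$. By Hölder's inequality,
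$$|\Lambda(g)|^p\le\Big(\sum_jc_j\Big)^{p-1}\sum_jc_j|L_j(g)|^p\le4^{106t(p-1)}\mu(|g|^p).\qquad∎$$

*Proof of Theorem 3.1.* The lineage depends on every variable. To see this, take a link containing the variable. Take a second link of the same cell on a vertex-disjoint edge, such that the two labels differ and one is at most $2$. Set these two links and the other cells of the block to $1$, and everything else to $0$. Then $\Phi$ is true, and flipping the variable makes it false. So $C$ mentions all variables.

Form $1-C$ and smooth it. The result has cancellation $\kappa'=\kappa(C)+1$ and size $s=O(2^{2cn})$. Lemma 4.1 gives $1-\Phi=\sum_Mg_M$, with $J\le(s+1)^{8480t}$ terms.

For each cell, at most $(s+1)^{160}$ fine partitions $\Pi(M')$ arise. If $c$ is small and $n_0$ is large, this number is below $\frac12e^{m/200}$. Choose the groups of each cell by Lemma 4.2. Since $\Pi(M)$ refines $\Pi(M')$, every $\Pi(M)$ splits at least $2m/3$ links of every group. Setting the other variables to $0$ preserves the factorizations.

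Pointwise, $\sum_M|g_M|^p\le(\sum_M|g_M|)^p\le\kappa'^{\,p}$. By (1), Hölder's inequality and Lemma 5.6,
$$\gamma^{tp}\le J^{p-1}\sum_M|\Lambda(g_M)|^p\le\big(4^{106}(s+1)^{8480}\big)^{(p-1)t}\,\gamma^{t/4}\,\kappa'^{\,p}.$$

We have $p-1=O(1/n)$ and $\log(s+1)=O(cn+1)$, with absolute constants. So for small $c$ and large $n_0$,
$$\big(4^{106}(s+1)^{8480}\big)^{p-1}\le\gamma^{1/4}.$$
It follows that $\kappa'^{\,p}\ge\gamma^{t(p-1/2)}\ge\gamma^{tp/2}$. Requiring also $c\le\frac12\log_2\gamma$ gives $\kappa'\ge2^{ct}$. ∎

### 5.1 Proof of Lemma 5.4

If $g_{00}=g_{10}=g_{01}=0$, the left side equals $|g_{11}|^p$ and the claim holds. Otherwise, scale $g$ so that $\max(|g_{00}|,|g_{10}|,|g_{01}|)=1$. Then $\mathbf A[g]\le1$. Put
$$\eta=\varepsilon/20,\qquad K=16(16+9/\varepsilon)/\eta^2 .$$

*Case 1: $|\partial_1g|\le\eta$ and $|\partial_2g|\le\eta$.* Here $|g_{00}|\ge1-\eta$. Since $g$ is a product, $g_{00}\cdot\partial_{12}g=\partial_1g\cdot\partial_2g$, so $|\partial_{12}g|\le\eta$. Hence the left side is at most $1+\frac52\eta=1+\varepsilon/8$.

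Also $g_{11}=g_{00}+\partial_1g+\partial_2g+\partial_{12}g$, so $|g_{11}|\ge1-4\eta$. Thus
$$(1+\varepsilon)|g_{11}|^p\ge(1+\varepsilon)(1-8\eta)\ge1+\varepsilon/5 .$$
The remaining term on the right side is nonnegative.

*Case 2: $|\partial_1g|>\eta$ or $|\partial_2g|>\eta$.* The function $|x|^p-\frac{p-1}2x^2$ is convex on $[-1,1]$. On that interval, therefore,
$$\frac{|x|^p+|y|^p}2-\Big|\frac{x+y}2\Big|^p\ge\frac{p-1}8(x-y)^2 .$$
Averaging over the pairs $(g_{00},g_{10})$ and $(g_{00},g_{01})$ gives $\nu[g]-\mathbf A[g]\ge(p-1)\eta^2/16$. So the last term on the right side of the lemma is at least $16+9/\varepsilon$.

On the left, $|\partial_1g|,|\partial_2g|\le2$ and $|\partial_{12}g|\le|g_{11}|+3$. Convexity and $p\le2$ give $(x+3)^p\le(1+\varepsilon)x^p+9(1+1/\varepsilon)$ for $x\geq0$. The left side is therefore at most
$$1+6+(|g_{11}|+3)^p\le(1+\varepsilon)|g_{11}|^p+16+9/\varepsilon .\qquad∎$$

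## 6 A Matching Upper Bound

Here we prove Theorem 3.4. The database is arbitrary, and absent tuples are treated as $0$. The first lemma is the row-and-column construction of [3].

**Lemma 6.1.** *In a cell, every Boolean function of at most six of $H_0,\dots,H_6$ has an OBDD of constant width, and hence a d-DNNF of linear size.*

*Proof.* Suppose $H_\ell$ is omitted. For each $i$, read $R(i)$, and then $S_1(i,j),\dots,S_\ell(i,j)$ for each $j$. Afterwards, for each $j$, read $T(j)$, and then $S_6(i,j),\dots,S_{\ell+1}(i,j)$ for each $i$. It suffices to remember the current terminal, the previous variable, and which of the six lineages have been satisfied. ∎

**Lemma 6.2.** *Each $G_w$ has a d-DNNF of size linear in its block.*

*Proof.* It is enough to partition the true points of $f$ into pairs that differ in one coordinate. Then $F$ is a deterministic OR of functions covered by Lemma 6.1, and $G_w$ is a decomposable AND of $53$ such circuits.

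Write a point as $(A,B)$, with $A\subseteq\{0,1,2\}$ and $B\subseteq L=\{3,4,5,6\}$. For $0\le a\le3$, let $B_a=L\setminus\{a+3\}$.

- Pair the points with $|A|\ge2$ by flipping $X_3$.
- Pair $(\emptyset,B_3)$ with $(\emptyset,L)$. For $a\le2$, pair $(\emptyset,B_a)$ with $(\{a\},B_a)$.
- For $a\le2$, pair the points $(\{a\},B)$ with $a+3\in B$ by flipping $X_6$.
- For $a\le2$, the points $(\{a\},B)$ with $\emptyset\ne B\subsetneq B_a$ form a six-cycle. Pair them along alternate edges.

This covers every true point exactly once. ∎

*Proof of Theorem 3.4.* For the $k$ largest blocks, obtain $\neg G_w$ by adding one NOT gate to the circuit of Lemma 6.2. Every other block has at most $N/(k+1)$ tuples. For these, compute $\neg G_w$ by a complete decision tree, which is a d-DNNF of size $O(2^{N/(k+1)})$.

Number the nonempty blocks $1,\dots,t$, where $t\le N$. Put $\Phi_{t+1}=0$ and
$$\Phi_w=G_w\vee(\neg G_w\wedge\Phi_{w+1}).$$
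These OR gates are deterministic, these AND gates are decomposable, and $\Phi_1=\Phi$. ∎

## 7 A Conversion from d-Ds to Signed Circuits

It remains to prove Theorem 2.2. First replace every gate that computes a constant function by a constant leaf. This increases none of $s,k,d$. Every remaining NOT gate is satisfiable and mentions a variable. Apply the translation of Section 2 to obtain $C$, of size at most $4s$.

At a NOT gate, a proof tree of $C$ either stops with the constant $1$ or continues with the factor $-1$. The *type* of a tree records the NOT gates that it contains and the choice made at each. A tree contains at most $d$ NOT gates, so the number of types is at most
$$\sum_{i\le d}\binom ki2^i\le\min\{3^k,(2k+1)^d\}.$$
Every tree has value $0$, $1$ or $-1$. The theorem therefore follows from the next proposition.

**Proposition 7.1.** *On any assignment, at most one proof tree of each type is nonzero.*

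*Proof.* Suppose that two different trees of the same type are nonzero on $x$. Descending from the root, we reach a gate $u$ at which they make different choices. Since their types agree, $u$ is an OR gate.

By Proposition 2.1, the two subtrees at $u$ contain the same NOT gates, with the same ancestor relations. In particular, they have the same topmost NOT gates $v_1,\dots,v_r$, where possibly $r=0$.

By decomposability, the sets $\mathrm{var}(v_i)$ are pairwise disjoint. They also avoid every literal of either subtree that is not below some $v_i$. Change $x$ on each $\mathrm{var}(v_i)$ so that $v_i$ becomes true.

Cut both subtrees off at the gates $v_i$. What remains uses only AND and OR gates, and all its leaves are true under the new assignment. Hence both inputs of $u$ are true, contradicting determinism. ∎

## 8 Discussion

For the safe queries of [3], a constant number of negations can replace inclusion/exclusion. For $Q$, polynomial size requires $\Theta(N/\log N)$ of them. The proof uses determinism only to bound cancellation, so the lower bound applies to any method whose trace is a decomposable arithmetic circuit with small cancellation. We have not tried to optimize the constants or the query.

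Our results do not settle the intensional–extensional conjecture for unrestricted d-Ds. With one NOT gate per block, $Q$ has d-Ds of linear size, so a proof would need a different query. These circuits never place one NOT gate above another, which suggests an intermediate question: does some safe UCQ require nested negations in every polynomial-size d-D? It would also be useful to classify the safe UCQs for which a constant number of NOT gates suffices, in the way that Jha and Suciu [5] classified those with polynomial-size OBDDs.
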